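# Zero forcing sets and controllability of networks with a prescribed spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of leaders controls every matrix carrying the structure of a given graph exactly when it is a zero forcing set. This paper asks whether fewer leaders suffice once the eigenvalues of the matrix are known. For symmetric matrices on an undirected graph and any prescribed list of distinct real eigenvalues, the answer is no: zero forcing remains necessary. In this setting we also determine which individual modes can be uncontrollable, by solving an inverse eigenvalue problem with a prescribed eigenvector support. Repeated eigenvalues, on the other hand, can help. For a family of trees on $n$ vertices, a suitable spectrum with multiplicities at most two lowers the number of leaders from $(n+2)/3$ to $2$. For directed graphs, we characterize the leader sets that control all matrices with distinct eigenvalues, and show that recognizing them is coNP-complete.

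## I. Introduction

The interconnection graph of a network is often known much better than its weights. This has motivated the study of systems
$$\dot x=Xx+Uu$$
in which only the zero pattern of $X$ is given and $U$ selects the vertices, called leaders, that receive inputs. Monshizadeh, Zhang and Camlibel [1] proved that a leader set controls all such systems if and only if it is a zero forcing set. Sufficiency had been shown for symmetric weights of one sign in [2], and extensions to other pattern classes appear in [3], [4].

One line of research asks what changes when more is known about $X$. The notion of a sufficiently rich subclass was introduced for this purpose in [1], where it was used to show that symmetry of $X$ saves no leaders. The same holds for distance-information preserving matrices [5]. Known equalities between weights [6] or known signs [2], [7] can enlarge the family of controlling leader sets. None of these results prescribes the eigenvalues of $X$, although in mechanical and quantum networks these are natural quantities to measure.

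Another line of research constructs symmetric matrices with a given graph and spectrum. Every list of distinct eigenvalues can be realized on every graph [8]–[10]. On a connected graph, it can be realized so that no eigenvector has a zero entry [11], and then any single leader suffices. This settles the best matrix with a given spectrum. Guaranteed controllability depends on the worst one.

In this paper, we determine the worst case for undirected graphs, symmetric matrices and distinct eigenvalues. Every leader set that is not zero forcing fails for some matrix with exactly the prescribed spectrum (Theorem IV.5). The proof identifies all possible supports of the $k$th eigenvector (Theorem IV.4). Supports of null vectors were characterized in [12], with no control over the other eigenvalues. We also show that a list of distinct eigenvalues adds nothing to knowledge of the signs of the weights (Theorem IV.8).

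Neither distinctness nor undirectedness can be dropped. Repeated eigenvalues are the classical obstruction to controllability, yet knowing them exactly can reduce the number of leaders from linear in $n$ to two (Theorem IV.10). On directed graphs, merely knowing that the eigenvalues are distinct already helps, and we give the exact condition (Theorem IV.13). To our knowledge, these questions have not been considered before.

Section II formulates the problem, and Section III recalls zero forcing sets and forts. Section IV contains the results, followed by special cases. Section V concludes the paper.

## II. Problem formulation and motivation

Let $G=(V,E)$ be a simple directed graph with $n$ vertices. Write $N[j]$ for the set consisting of $j$ and its out-neighbors. The *qualitative class* of $G$ is
$$\mathcal Q(G)=\{X\in\mathbb R^{n\times n}:\ \text{for } i\ne j,\ X_{ij}\neq0\Leftrightarrow (j,i)\in E\}.$$
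We call $G$ *undirected* if $E$ is symmetric, and then $\mathcal Q_s(G)$ denotes the set of symmetric matrices in $\mathcal Q(G)$. The standard basis vectors are $e_i$, the indicator vector of $F\subseteq V$ is $\mathbf 1_F$, and $\|\cdot\|$ is the spectral norm.

For a leader set $V_L\subseteq V$, the matrix $U$ has columns $e_v$, $v\in V_L$. An eigenvalue $\lambda$ of $X$ is *uncontrollable* if some nonzero $z\in\mathbb C^n$ with $z^\top X=\lambda z^\top$ vanishes on $V_L$. By the Hautus test, $(X,U)$ is controllable if and only if there is no such eigenvalue. We say that $V_L$ *controls* a class of matrices if $(X,U)$ is controllable for each $X$ in the class.

For undirected $G$ and a multiset $\Lambda$ of $n$ real numbers, define the *isospectral class*
$$\mathcal Q_s(G,\Lambda)=\{X\in\mathcal Q_s(G):\ X \text{ has spectrum }\Lambda\}.$$
If this class is nonempty, let $\ell_{\min}(G,\Lambda)$ be the smallest size of a leader set that controls it. We call $\Lambda$ *simple* if its elements are distinct, and then list them as $\lambda_1<\dots<\lambda_n$.

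An eigenvalue of geometric multiplicity $m$ requires $m$ leaders. One might therefore expect that excluding repeated eigenvalues, and fixing their values as well, would save leaders.

The richness criterion of [1] does not decide this. A subclass is *sufficiently rich* if every real left null vector of a matrix in $\mathcal Q(G)$ is a left null vector of some matrix in the subclass. Consider the star with three leaves. The indicator of the leaves is a null vector of a matrix in $\mathcal Q_s(G)$. However, any matrix in $\mathcal Q_s(G)$ with this eigenvector has three equal diagonal entries at the leaves, and hence a repeated eigenvalue. So even the union of all simple isospectral classes need not be sufficiently rich.

## III. Zero forcing sets and forts

Color the leaders black and the other vertices white. Whenever a black vertex has exactly one white out-neighbor, color that neighbor black. The set $V_L$ is a *zero forcing set* if all vertices become black. The smallest size of such a set is $Z(G)$.

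A *fort* is a nonempty set $F\subseteq V$ such that no vertex outside $F$ has exactly one out-neighbor in $F$. The following facts are known [1], [12], [13]. We include the proof because its freedom of choice is used later.

**Lemma III.1.**

1. *A set is zero forcing if and only if it meets every fort.*
2. *The support of a left eigenvector of $X\in\mathcal Q(G)$ is a fort.*
3. *For every fort $F$ there is $Y\in\mathcal Q(G)$ with $\mathbf 1_F^\top Y=0$. If $G$ is undirected, $Y$ can be chosen symmetric, with arbitrary nonzero weights on the edges inside $F$.*

**Proof.** The vertices that remain white form a fort, if there are any. Conversely, no vertex of an entirely white fort can be the first in that fort to turn black. This proves 1.

For 2, let $z$ have support $F$ and let $j\notin F$. The equation $\sum_{a\in F}z_aX_{aj}=0$ cannot have exactly one nonzero term.

For 3, consider each $j\notin F$ with $d\ge2$ out-neighbors in $F$. Give one of these arcs, chosen freely, the weight $1-d$, and give the others the weight $1$. Choose all remaining arc weights arbitrarily, and use the diagonal entries indexed by $F$ to satisfy the remaining equations. If $G$ is undirected, an edge between $F$ and its complement is constrained at only one end, so the choices can be made symmetrically. ∎

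We also need the elementary half of Rado's theorem on independent transversals.

**Lemma III.2.** *If $v_1,\dots,v_m$ are linearly independent and $v_j\in\operatorname{span}S_j$, then there are linearly independent vectors $g_j\in S_j$, $j=1,\dots,m$.*

**Proof.** Expand $v_1\wedge\dots\wedge v_m\ne0$ by multilinearity and take a nonzero term. ∎

## IV. Zero forcing sets and controllability under spectral constraints

Until Subsection C, the graph $G$ is undirected. Let $c(F)$ denote the number of connected components of the subgraph induced by $F$.

**Definition IV.1.** A *bridge* of a nonempty set $F\subseteq V$ is a triple $(y;a,b)$, where $y\notin F$ and $a,b\in F$ are neighbors of $y$. The set $F$ is *bridged* if it has $c(F)-1$ bridges, with distinct vertices $y$, whose pairs $\{a,b\}$ join the components of $F$ into a tree.

This is the spanning tree notion of the hypergraphic matroid; see [14]. A bridged set satisfies
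$$|F|+c(F)-1\le n,\qquad\text{and hence}\qquad c(F)\le\lceil n/2\rceil. \tag{1}$$

Call a real eigenvector $z$ *minimal* if every eigenvector for the same eigenvalue that is supported within the support of $z$ is a multiple of $z$. Real eigenvectors of simple eigenvalues are minimal. The support of any eigenvector of a symmetric matrix contains the support of a minimal one for the same eigenvalue. Indeed, two independent eigenvectors with the same support have a combination with smaller support.

**Lemma IV.2.** *Let $z$ be a minimal eigenvector of $X\in\mathcal Q_s(G)$ with support $F$. Then $F$ is bridged, and the bridges can be chosen so that $X_{ya}z_a>0>X_{yb}z_b$.*

**Proof.** Let $\lambda$ be the eigenvalue and put $c=c(F)$. Let $z^1,\dots,z^c$ be the restrictions of $z$ to the components of $F$, and let $i(a)$ be the index of the component containing $a$.

For $\alpha\in\mathbb R^c$, the vector $(X-\lambda I)\sum_i\alpha_iz^i$ vanishes on $F$. Its entry at $y\notin F$ is the linear form
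$$f_y(\alpha)=\sum_{a\in F}X_{ya}z_a\,\alpha_{i(a)}.$$
By minimality, the common kernel of these forms consists of the constant vectors. Hence some $c-1$ of the forms are independent.

Since $\sum_{a\in F}X_{ya}z_a=0$, the form $f_y$ is a combination of the differences $\alpha_{i(a)}-\alpha_{i(b)}$ with $X_{ya}z_a>0>X_{yb}z_b$. Lemma III.2 selects one such difference for each of the $c-1$ forms, preserving independence. Independent differences contain no cycle, so the selected pairs join the components into a tree. ∎

The next lemma is the main construction. As in [9], [10], we perturb a decoupled matrix. Here the perturbation must preserve the zeros of an eigenvector exactly, and the eigenvalue of that vector must occur in every component of its support without becoming a repeated eigenvalue of the whole matrix. We achieve this with an eigenvector that decays geometrically along a spanning tree.

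**Lemma IV.3.** *Let $Y\in\mathcal Q_s(G)$ have a nonnegative null vector $z$ with support $F$, and put $c=c(F)$. Suppose that $F$ is bridged by bridges satisfying $Y_{ya}Y_{yb}<0$. Fix a spanning tree in each component of $F$. Suppose that $Y$ is positive on $p$ edges of these trees and negative on $q$ of them. Then there are integers $k$ with*
$$c+p\le k\le n+1-c-q. \tag{2}$$
*For every such $k$ and every simple $\Lambda$, there is $X\in\mathcal Q_s(G,\Lambda)$ that has the same off-diagonal signs as $Y$ and has an eigenvector for $\lambda_k$ with support $F$.*

**Proof.** Since $p+q=|F|-c$, the range (2) is nonempty by (1). We may assume that $n\ge2$ and, after a shift, that $\lambda_k=0$.

The chosen tree edges and the pairs of the bridges form a tree on $F$. Root it at some $r\in F$. For $a\in F\setminus\{r\}$, let $a'$ be the parent of $a$, and set
$$u_a=e_a-\varepsilon e_{a'}.$$
For $\varepsilon>0$, define $z^\varepsilon_a=\varepsilon^{\operatorname{depth}(a)}$ on $F$ and $z^\varepsilon=0$ elsewhere. Then $u_a^\top z^\varepsilon=0$.

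Let $\rho$ be one third of the smallest gap in $\Lambda$, and consider the cube
$$K=\{(\mu_i)_{i\ne k}:\ |\mu_i-\lambda_i|\le\rho\}.$$
With $\mu_k=0$, every point of $K$ satisfies $\mu_1<\dots<\mu_n$. We distribute the indices $i\neq k$, using each once, and define matrices as follows.

- If $aa'$ is an edge of $G$, it receives one index $i$, with $i<k$ if $Y_{aa'}>0$ and $i>k$ otherwise. Its matrix is $\mu_iu_au_a^\top$.
- If $\{a,a'\}$ is the pair of a bridge through $y$, it receives two indices $i<k<l$. Its matrix is
$$\operatorname{sgn}(Y_{ya})\sqrt{-\mu_i\mu_l}\,\big(e_yu_a^\top+u_ae_y^\top\big)+(\mu_i+\mu_l)e_ye_y^\top .$$
- Each vertex $y\notin F$ not used by a bridge receives one index $i$. Its matrix is $\mu_ie_ye_y^\top$.

The total number of indices is $(|F|-c)+2(c-1)+(n-|F|-c+1)=n-1$. The first two rules require $p+c-1$ indices below $k$ and $q+c-1$ above $k$. These are available by (2).

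Let $A(\varepsilon,\mu)$ be the sum of all these matrices. For $\varepsilon>0$, we have $A(\varepsilon,\mu)z^\varepsilon=0$. Moreover, each nonzero off-diagonal entry of $A(\varepsilon,\mu)$ has the sign of the corresponding entry of $Y$. For a bridge, this uses $Y_{ya}Y_{ya'}<0$.

At $\varepsilon=0$, the matrix is block diagonal. It has a zero block at $r$, scalar blocks $\mu_i$, and $2\times2$ blocks with trace $\mu_i+\mu_l$ and determinant $\mu_i\mu_l$. Its eigenvalues are therefore $\mu_1,\dots,\mu_n$. Fix $\varepsilon>0$ such that
$$\|A(\varepsilon,\mu)-A(0,\mu)\|\le\rho/2\quad\text{for all }\mu\in K.$$

Next, we supply the missing edges. Choose a positive diagonal matrix $D$ with $Dz^\varepsilon=z$, and then $\delta>0$ with $\delta\|DYD\|\le\rho/2$. For every $\mu\in K$, the matrix
$$X(\mu)=A(\varepsilon,\mu)+\delta DYD$$
belongs to $\mathcal Q_s(G)$, has the off-diagonal signs of $Y$, and annihilates $z^\varepsilon$.

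Let $\theta_1(\mu)\le\dots\le\theta_n(\mu)$ be the eigenvalues of $X(\mu)$. They are continuous in $\mu$, and Weyl's inequality gives $|\theta_i(\mu)-\mu_i|\le\rho$. Hence
$$\mu\longmapsto\big(\lambda_i+\mu_i-\theta_i(\mu)\big)_{i\ne k}$$
maps $K$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\theta_i(\mu)=\lambda_i$ for all $i\ne k$. These $n-1$ eigenvalues are nonzero. The remaining one is therefore $0=\lambda_k$, with eigenvector $z^\varepsilon$. ∎

We can now solve the inverse problem.

**Theorem IV.4.** *Let $G$ be undirected, $\Lambda$ simple, and $1\le k\le n$. A set $F$ is the support of an eigenvector for $\lambda_k$ of some $X\in\mathcal Q_s(G,\Lambda)$ if and only if $F$ is a bridged fort and*
$$c(F)\le\min\{k,\,n+1-k\}. \tag{3}$$

**Proof.** Such a support is a bridged fort by Lemmas III.1 and IV.2. Inequality (3) follows from the classical nodal domain argument (see [15], and [16] for a recent treatment). The quadratic form of $X-\lambda_kI$ vanishes on the $c(F)$-dimensional space spanned by the restrictions of the eigenvector to the components of $F$. This space meets the negative and positive spectral subspaces trivially. Their dimensions are $k-1$ and $n-k$, which gives (3).

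Conversely, let $F$ be a bridged fort satisfying (3), and put $c=c(F)$. The construction in Lemma III.1 gives $Y\in\mathcal Q_s(G)$ with $Y\mathbf 1_F=0$ and $Y_{ya}>0>Y_{yb}$ on each chosen bridge. The signs inside $F$ are free, so we can arrange that $p=\min\{k-c,|F|-c\}$ in Lemma IV.3.

If $p=k-c$, then $k$ is the left endpoint of the nonempty range (2). Otherwise $q=0$, and (2) follows from (3) and $p\le k-c$. In both cases Lemma IV.3 applies. ∎

This leads to the main result.

**Theorem IV.5.** *Let $G$ be undirected, $\Lambda$ simple, and $V_L\subseteq V$.*

1. *The eigenvalue $\lambda_k$ is controllable for every $X\in\mathcal Q_s(G,\Lambda)$ if and only if $V_L$ meets every fort with at most $\min\{k,n+1-k\}$ components.*
2. *The following statements are equivalent:*
   - *(a) $V_L$ is a zero forcing set;*
   - *(b) $V_L$ controls $\mathcal Q_s(G,\Lambda)$;*
   - *(c) the median eigenvalue $\lambda_{\lceil n/2\rceil}$ is controllable for every $X\in\mathcal Q_s(G,\Lambda)$.*

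*In particular, $\ell_{\min}(G,\Lambda)=Z(G)$.*

**Proof.** We first show that every fort $F$ contains a bridged fort $F'$ with $c(F')\le c(F)$. Take $Y$ from Lemma III.1 with weight $-1$ on all edges inside $F$. The principal submatrix of $Y$ on $F$ is then the Laplacian of the induced subgraph. Hence every null vector of $Y$ supported in $F$ is constant on each component of $F$.

Choose a minimal such null vector. Its support $F'$ is a union of components of $F$, and it is a bridged fort by Lemmas III.1 and IV.2. This proves the claim, and statement 1 follows from Theorem IV.4.

In statement 2, (a) implies (b) by Lemma III.1, and (b) clearly implies (c). If (a) fails, then some fort avoids $V_L$, and hence some bridged fort does. By (1), that fort satisfies (3) for $k=\lceil n/2\rceil$. Thus (c) fails. ∎

Every neighborhood of a real spectrum contains a simple one. Consequently, eigenvalue measurements of finite precision never save a leader in the symmetric setting.

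**Corollary IV.6.** *Let $G$ be undirected, let $\lambda_1\le\dots\le\lambda_n$ be arbitrary real numbers, and let $\eta>0$. A leader set controls all $X\in\mathcal Q_s(G)$ whose ordered eigenvalues lie within $\eta$ of these numbers if and only if it is a zero forcing set.*

For stabilizability, a simple spectrum matters only through its number of unstable modes.

**Corollary IV.7.** *Let $G$ be undirected, and let $\Lambda$ be simple with exactly $m$ nonnegative elements. The system $\dot x=Xx+Uu$ is stabilizable for all $X\in\mathcal Q_s(G,\Lambda)$ if and only if $V_L$ meets every fort with at most $m$ components.*

**Proof.** Apply Theorem IV.5.1 to all $k>n-m$. For $m\geq 1$, the largest resulting bound on the number of components is $\min\{m,\lceil n/2\rceil\}$. By Theorem IV.5, meeting all forts with at most $\lceil n/2\rceil$ components is the same as meeting all forts. The case $m=0$ is trivial. ∎

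### A. Subclasses with prescribed signs

For an assignment $\sigma$ of signs to the edges, let $\mathcal Q_\sigma(G)$ consist of the matrices in $\mathcal Q_s(G)$ with these signs. Such a class may be controlled by sets that are not zero forcing [2]. A simple spectrum still brings no further gain.

**Theorem IV.8.** *Let $G$ be undirected, $\sigma$ any assignment of signs, and $\Lambda$ simple. A leader set controls $\mathcal Q_\sigma(G)\cap\mathcal Q_s(G,\Lambda)$ if and only if it controls $\mathcal Q_\sigma(G)$.*

**Proof.** Only one direction needs proof. Suppose that $X_0\in\mathcal Q_\sigma(G)$ has an uncontrollable eigenvalue $\lambda$. Choose a minimal eigenvector $z$ for $\lambda$ whose support $F$ avoids $V_L$. Let $S$ be a diagonal matrix with entries $\pm1$ such that $Sz\ge0$.

By Lemma IV.2, the matrix $Y=S(X_0-\lambda I)S$ and its null vector $Sz$ satisfy the hypotheses of Lemma IV.3. Let $X$ be the matrix given by that lemma for any $k$ in (2). Then $SXS$ has signs $\sigma$, spectrum $\Lambda$, and an eigenvector with support $F$. ∎

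**Remark IV.9.** Consider a connected mass–spring network $M\ddot x=-Lx+Uu$ with unknown positive masses and stiffnesses. It is controllable exactly when $(M^{-1/2}LM^{-1/2},U)$ is. By the Perron–Frobenius theorem, the matrices $M^{-1/2}LM^{-1/2}$ are precisely those in $\mathcal Q_s(G)$ with negative edge weights and smallest eigenvalue zero. Hence knowing all natural frequencies, if they are distinct, does not enlarge the family of actuator sets that guarantee controllability.

### B. Repeated eigenvalues

A single double eigenvalue can invalidate Theorem IV.5. Take the cycle $1,2,3,4$ with leaders $\{1,3\}$. The only fort avoiding the leaders is $\{2,4\}$.

Suppose that $X\in\mathcal Q_s(G)$ has a unit eigenvector $z$ with this support and eigenvalue $\lambda$. Then $X_{22}=X_{44}=\lambda$. Let $z'$ be a unit vector on $\{2,4\}$ orthogonal to $z$. In the basis $z,e_1,z',e_3$, we have $X=[\lambda]\oplus J$, where $J$ is irreducible tridiagonal with middle diagonal entry $\lambda$. The smallest eigenvalue of $J$ is simple and less than $\lambda$, so the smallest eigenvalue of $X$ is simple.

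Thus $\{1,3\}$, which is not zero forcing, controls the class with spectrum $\{0,0,3,6\}$. This class is nonempty, since it contains the Gram matrix of $(2,0),(1,1),(0,1),(1,-1)$.

The saving can be much larger. For $j\ge1$, let $T_j$ be the tree with a center $o$ and $j+2$ pendant paths, called legs. Two *long* legs have $j$ vertices each, and $j$ *short* legs have one vertex each. Thus $n=3j+1$.

**Theorem IV.10.** *Let $\nu_0<\mu_1<\nu_1<\dots<\mu_j<\nu_j$, and let $\Lambda$ contain each $\nu_i$ once and each $\mu_i$ twice. Then $\mathcal Q_s(T_j,\Lambda)$ is nonempty, and*
$$\ell_{\min}(T_j,\Lambda)=2,\qquad Z(T_j)=\frac{n+2}{3}.$$

**Proof.** The union of any two legs is a fort, so a zero forcing set meets at least $j+1$ legs. The outer ends of $j+1$ legs form a zero forcing set. Hence $Z(T_j)=j+1$.

We use the standard spectral description of generalized stars (cf. [17]). For $X\in\mathcal Q_s(T_j)$, let $X'$ be obtained by deleting $o$. Each leg is an irreducible tridiagonal block, so its eigenvalues are simple and its eigenvectors are nonzero at both ends. A Schur complement gives
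$$\det(sI-X)=\det(sI-X')\,h(s),\qquad h(s)=s-X_{oo}-\sum_\alpha\frac{\rho_\alpha}{s-\alpha}, \tag{4}$$
where $\alpha$ runs over the distinct eigenvalues of $X'$ and every $\rho_\alpha$ is positive. The real zeros of $h$ are simple, since $h'>0$. Therefore a number that is an eigenvalue of $m\ge1$ legs has multiplicity $m-1$ in $X$, and all other eigenvalues of $X$ are simple.

To realize $\Lambda$, write
$$\frac{\prod_{i=0}^j(s-\nu_i)}{\prod_{i=1}^j(s-\mu_i)}=s-d-\sum_{i=1}^j\frac{\rho_i}{s-\mu_i}.$$
Strict interlacing gives $\rho_i>0$. Put $\rho=\sum_i\rho_i$. There is an irreducible symmetric tridiagonal $j\times j$ matrix $J$ with
$$e_1^\top(sI-J)^{-1}e_1=\sum_i\frac{\rho_i/\rho}{s-\mu_i},$$
because every probability measure on $j$ points is the spectral measure of such a matrix [18]. Use $J$ on both long legs, attached with weight $\sqrt{\rho/3}$. Give the $i$th short leg the diagonal entry $\mu_i$ and the weight $\sqrt{\rho_i/3}$, and set $X_{oo}=d$. By (4), the spectrum is $\Lambda$.

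Now let $X\in\mathcal Q_s(T_j,\Lambda)$ be arbitrary. Each $\mu_i$ is an eigenvalue of exactly three legs, and these occurrences exhaust the $3j$ eigenvalues of $X'$. A long leg has $j$ distinct eigenvalues, so it has every $\mu_i$. Hence each $\mu_i$ occurs in exactly one short leg, and the short legs have distinct diagonal entries.

Choose the outer ends of the long legs as leaders. An eigenvector vanishing there vanishes on both long legs and at $o$. Its support then consists of short legs whose diagonal entry equals the eigenvalue. There is at most one such leg, which contradicts the equation at $o$. So these two leaders control the class. One leader cannot, because $\Lambda$ has a double eigenvalue. ∎

By Corollary IV.6, this saving disappears under an arbitrarily small uncertainty in the eigenvalues.

### C. Directed graphs

Now let $G$ be any simple directed graph. Let $\mathcal Q_{\ne}(G)$ consist of the matrices in $\mathcal Q(G)$ with $n$ distinct complex eigenvalues.

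**Definition IV.11.** A *linkage* of a nonempty set $F\subseteq V$ consists of a *root* $r\in F$ and a *target* for each vertex $j\ne r$. The target of $j$ is either a vertex in $N[j]\setminus F$ or a pair of distinct vertices in $N[j]\cap F$. Each vertex outside $F$ must be the target of exactly one vertex, and the pairs must form a spanning tree on $F$. We call $F$ *linked* if it has a linkage.

Represent a vertex target $a$ by $e_a$ and a pair $\{a,b\}$ by $e_a-e_b$. An assignment of targets is then a linkage exactly when its $n-1$ vectors form a basis of
$$H_F=\{x:\mathbf 1_F^\top x=0\}.$$
Indeed, an independent family contains at most $n-|F|$ vectors of the first kind and at most $|F|-1$ of the second.

The following lemma is a real form of a result in [19]. We include a short proof.

**Lemma IV.12.** *For every nonsingular real matrix $B$, there is a real diagonal matrix $T$ such that $BT$ has distinct nonzero eigenvalues.*

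**Proof.** Let $T=\operatorname{diag}(t)$ and $P(s,t)=\det(sI-BT)$. This polynomial is homogeneous, monic in $s$, and of degree at most one in each $t_j$.

Suppose that its discriminant in $s$ vanishes identically. By Gauss's lemma, $f^2$ divides $P$ for some nonconstant polynomial $f$. Then $f$ involves no $t_j$ and is homogeneous, so $s$ divides $P$. This contradicts $P(0,t)=\pm\det B\prod_jt_j$. Hence there is a real $t$ at which both the discriminant and $\prod_jt_j$ are nonzero. ∎

**Theorem IV.13.** *A set $F$ is the support of a left eigenvector of some $X\in\mathcal Q_{\ne}(G)$ if and only if it is a linked fort. Consequently, $V_L$ controls $\mathcal Q_{\ne}(G)$ if and only if it meets every linked fort.*

**Proof.** Let $X\in\mathcal Q_{\ne}(G)$ have a left eigenvector $z$ with eigenvalue $\lambda$ and support $F$. By Lemma III.1, $F$ is a fort. Put $A=X-\lambda I$.

Since $\lambda$ is algebraically simple, $\operatorname{adj}A=vz^\top$ for some vector $v$, and this matrix has nonzero trace. Choose $r$ with $v_rz_r\neq0$. Then $r\in F$, and the columns of $A$ other than $r$ are independent.

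Multiply row $a$ of $A$ by $z_a$ for each $a\in F$. Column $j$ of the resulting matrix is supported in $N[j]$ and lies in $H_F$. It is therefore a combination of the vectors of the possible targets of $j$. Lemma III.2, applied over $\mathbb C$, gives a linkage.

Conversely, let $F$ be a linked fort with root $r$ and target vectors $g_j$. Deleting coordinate $r$ is an isomorphism from $H_F$ onto $\mathbb R^{n-1}$. Hence the truncated vectors $g_j$ are the columns of a nonsingular matrix $B$. Take $T=\operatorname{diag}(t)$ from Lemma IV.12, and set
$$X_0=\sum_{j\ne r}t_jg_je_j^\top .$$
Its characteristic polynomial is $s\det(sI-BT)$, which has distinct roots. Also, $\mathbf 1_F^\top X_0=0$, and column $j$ of $X_0$ is supported in $N[j]$.

Take $Y$ from Lemma III.1. For all sufficiently small $\delta>0$, the matrix $X_0+\delta Y$ belongs to $\mathcal Q_{\ne}(G)$ and has the left null vector $\mathbf 1_F$. ∎

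Zero forcing can be checked in polynomial time. The new condition cannot, unless $\mathrm P=\mathrm{NP}$.

**Theorem IV.14.** *Deciding whether $V_L$ controls $\mathcal Q_{\ne}(G)$ is coNP-complete, even for strongly connected directed graphs.*

**Proof.** A fort avoiding $V_L$, together with a linkage, certifies failure. For hardness, take a nonempty formula in conjunctive normal form. We may assume that every variable occurs and that no clause contains both a variable and its negation. Replace the formula by the conjunction of two copies on disjoint sets of variables.

Create a vertex $w$, a vertex for each clause $C$, and vertices $x,\bar x,y_x$ for each variable $x$. Add arcs

- from $x$ and $\bar x$ to $y_x$;
- from $y_x$ to $x$, $\bar x$ and $w$;
- from each clause to its literals and to $w$;
- from $w$ to each clause.

This graph is strongly connected. Let the leaders be the clauses and the vertices $y_x$.

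Given a satisfying assignment, let $F$ consist of $w$ and the true literals. Every leader has at least two out-neighbors in $F$, and a false literal has none. So $F$ is a fort. Take $w$ as the root. Let the true literal $\ell$ of each variable $x$ target $y_x$, and let $y_x$ target $\{w,\ell\}$. Let the clauses and the false literals target themselves. This is a linkage.

Conversely, let $F$ be a linked fort avoiding the leaders. A literal of $x$ that belongs to $F$ has only one possible target, namely $y_x$. If both literals of $x$ belong to $F$, one of them must therefore be the root. Hence at most one variable has both literals in $F$.

Suppose that $w\notin F$. The fort condition at the vertices $y_x$ then makes $F$ a union of complementary pairs, so $F=\{x,\bar x\}$ for some $x$. A clause in which this variable occurs has exactly one out-neighbor in $F$, a contradiction.

Thus $w\in F$, and the fort condition implies that every clause has a literal in $F$. In at least one of the two copies, $F$ contains no complementary pair. The original formula is therefore satisfiable. ∎

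### D. Special cases

*Paths, cycles and complete graphs.* Fix a simple $\Lambda$ and consider symmetric matrices. Take a path with one interior leader, or a cycle with two nonadjacent leaders. The followers form a fort with two components, and no connected fort avoids the leaders. By Theorem IV.5, the eigenvalues that can be uncontrollable are exactly $\lambda_2,\dots,\lambda_{n-1}$. In a complete graph with at least two followers, any two followers form a connected fort, so any chosen eigenvalue can be uncontrollable.

On the path with $2c-1$ vertices and leaders at the even vertices, the only fort avoiding the leaders has $c$ components. Only the median eigenvalue can then be uncontrollable. Thus no other index could be used in Theorem IV.5.2(c).

*Directed trees.* Let all arcs of a tree point away from its root. By the path cover formula in [1], controlling $\mathcal Q(G)$ requires as many leaders as there are leaves. In contrast, the root alone controls $\mathcal Q_{\ne}(G)$.

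To see this, let a linked fort $F$ avoid the root. It supports a left eigenvector of some $X\in\mathcal Q_{\ne}(G)$, with eigenvalue $\lambda$. Each $v\in F$ without an out-neighbor in $F$ satisfies $X_{vv}=\lambda$. The eigenvalues of $X$ are its diagonal entries, so there is only one such $v$. Hence $F$ is a directed path. The parent of its first vertex has exactly one out-neighbor in $F$, a contradiction.

*Dependence on the values of the eigenvalues.* On directed graphs, different simple spectra can behave differently. Take the cycle $a\to y\to b\to y'\to a$, add a vertex $r$ with arcs $y\to r$ and $y'\to r$, and choose the leaders $\{y,y'\}$. The only fort avoiding them is $\{a,b,r\}$, and $\lambda$ is uncontrollable exactly when $X_{aa}=X_{bb}=X_{rr}=\lambda$. In that case, the characteristic polynomial is
$$\chi(s)=(s-\lambda)\big[(s-\lambda)^2(s-X_{yy})(s-X_{y'y'})-\omega\big],$$
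where $\omega$ is the product of the weights on the cycle. Thus $\chi''(\lambda)=0$.

These leaders therefore control every matrix for which $\chi$ and $\chi''$ have no common root. They fail for the spectrum $\{0,\pm1,\pm2\}$, obtained from $\lambda=0$, $X_{yy}=-X_{y'y'}=\sqrt5$ and $\omega=-4$.

## V. Conclusion

We have studied how knowledge of the spectrum affects leader selection. For symmetric matrices on undirected graphs, a simple spectrum leaves the controlling leader sets unchanged, with or without prescribed signs. Without prescribed signs, the number of components of the forts determines which modes can be lost. Exactly known repeated eigenvalues can save a linear number of leaders. For directed graphs with distinct eigenvalues, linked forts replace forts, and verification becomes coNP-complete.

The matrices constructed in Lemma IV.3 may have weights of very different magnitudes, so our results do not cover classes with bounds on the weights. Two further questions remain open. The first is whether $Z(G)-\ell_{\min}(G,\Lambda)$ is bounded by a function of the total multiplicity of the repeated eigenvalues; Theorem IV.10 shows that such a function must grow at least linearly. The second is to characterize the controlling leader sets of a directed graph for one fully prescribed spectrum.
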